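\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf From Cardano-Lyapunov to Cauchy-Lyapunov Formula:\\
A Short Proof of Convection-Enabled Decay\\ for Regular PDE Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Belhadjoudja, Krsti\'c, Maghenem, and Witrant on Dirichlet control of one-dimensional convection-reaction-diffusion PDEs with convection $u_x$, $\pm(u^2)_x$, or $(u^3)_x$. The theorem provides a continuous feedback, zero at the origin, under which the $L^2$ norm of every regular closed-loop solution decays at a prescribed rate. The original proof builds a polynomial equation for each convection and solves it by radicals. We solve no equation and use Cauchy's upper bound on the positive roots as the control. One formula and one line of estimates then cover all the cases. As in the original theorem, closed-loop well-posedness is not asserted. We illustrate the result with explicit solutions.
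\end{abstract}

\section{Introduction and Main Result}

\subsection{The Cardano-Lyapunov formula}

In 1983, Artstein \cite{artstein} related feedback stabilization to the existence of a control Lyapunov function (CLF) $V$. In 1989, Sontag \cite{sontag} gave an explicit feedback for the case where $\dot V$ is affine in the input $v$. Constructions for some ODEs that are polynomial in the input are given in \cite{moulay}.

A polynomial dependence on $v$ is natural in boundary control. Convection produces a cubic term in $\dot V$ for Burgers' equation \cite{burgers} and for the Kuramoto-Sivashinsky equation \cite{liu}. In \cite{zekraoui}, a weighted norm produces a quadratic term for a reaction-diffusion equation. Building on these works, Belhadjoudja, Krsti\'c, Maghenem, and Witrant \cite[Theorem~1]{cardano} obtain continuous feedback laws for three types of convection, for which $\dot V$ is quadratic, cubic, or quartic in $v$.

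Their proof treats each type separately. It modifies the equation for the desired value of $\dot V$, checks the sign of a discriminant, and selects a continuous root. The cubic case uses Cardano's formula, and the resulting feedback is called the \emph{Cardano-Lyapunov formula}. The quartic case is first reduced to a biquadratic one by Young's inequality. The sequel \cite{inverse}, on inverse optimality, keeps the quadratic and cubic root formulas. We know of no other proof of the theorem.

\subsection{Dispensing with root formulas: Framework}

Let $m\geq1$ be an integer, and let $\sigma\in\{-1,1\}$ satisfy $\sigma^m=1$. Consider a system with state $u$ and scalar input $v$ for which
\begin{equation}\label{structure}
\dot V\leq\phi(u)+\beta(u)v-k\sigma v^{m+1},\qquad k\geq\tfrac12 .
\end{equation}
The leading terms $-v^2$, $\pm v^3$, and $-v^4$ studied in \cite{cardano} are all of this form. The goal is
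\begin{equation}\label{goal}
\dot V\leq-\alpha(V)
\end{equation}
for a given $\alpha\in\mathcal K$, that is, a continuous, strictly increasing function on $[0,\infty)$ with $\alpha(0)=0$.

Since \eqref{goal} is an inequality, it suffices to make the leading term in \eqref{structure} dominate the others. Write $s_+:=\max\{s,0\}$ and
\begin{equation}\label{ab}
a:=\phi+\alpha(V),\qquad b:=\sigma\beta .
\end{equation}
We use the feedback
\begin{equation}\label{formula}
\boxed{\;v:=\sigma r,\qquad r:=\max\Big\{(4a_+)^{\frac1{m+1}},\ (4b_+)^{\frac1m}\Big\}\;}
\end{equation}
and call it the \emph{Cauchy-Lyapunov formula}. The name records the origin of the idea: for $a,b>0$, the number $r$ is Cauchy's classical bound on the positive roots of $\frac12s^{m+1}-bs-a$; see the survey \cite{akritas}. No result about roots is used below.

Domination by a cubic boundary term already appears in \cite[Lemma~6]{ks1} and \cite[Lemma~2]{ks2}. Those feedback laws switch discontinuously, in order to stay bounded as $\beta$ grows, so they do not give the continuity required in \cite{cardano}. Our contribution is the observation that Cauchy's bound gives domination, continuity, and vanishing at the origin together, in every degree.

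\subsection{Dispensing with root formulas: Motivation}

The systems of \cite{cardano} are the convection-reaction-diffusion PDEs
\begin{gather}
u_t=\epsilon u_{xx}+C(u)_x+R(u),\qquad x\in(0,1),\label{pde}\\
u(0)=v,\qquad u(1)=0,\label{bc}
\end{gather}
where $\epsilon>0$ and $R$ is continuous with $R(0)=0$. Each convection considered there has the form $C(u)=\sigma u^m$ with $\sigma^m=1$:
\begin{equation}\label{cases}
\begin{aligned}
C(u)_x&=\pm(u^2)_x, &\quad (m,\sigma)&=(2,\pm1) &\quad&\text{(flow convection)},\\
C(u)_x&=u_x, & (m,\sigma)&=(1,1) &&\text{(counter-convection)},\\
C(u)_x&=(u^3)_x, & (m,\sigma)&=(3,1) &&\text{(Buckmaster convection)}.
\end{aligned}
\end{equation}
For these systems, we set
\begin{equation}\label{data}
V:=\frac12\int_0^1u^2\,dx,\qquad
\phi:=\int_0^1\big(uR(u)-\epsilon u_x^2\big)\,dx,\qquad
\beta:=-\epsilon u_x(0).
\end{equation}

As in \cite{cardano}, the regularity of a solution serves only to write $\dot V=\int_0^1uu_t\,dx$ and to integrate by parts in $x$. For solutions that are classical up to the boundary, this is valid at every time. For solutions in $H^1_{\rm loc}(I;L^2(0,1))\cap L^2_{\rm loc}(I;H^2(0,1))$, where $I$ is a time interval, it is valid at almost every time. The word \emph{regular} may be read in either sense, and \eqref{goal} is understood accordingly.

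\subsection{Main result}

The following statement contains \cite[Theorem~1]{cardano}.

\begin{theorem}\label{main}
Let $\alpha\in\mathcal K$, and consider \eqref{pde}, \eqref{bc} with any convection in \eqref{cases} or, more generally, with $C(u)=\sigma u^m$, where $m\geq1$ is an integer, $\sigma=\pm1$, and $\sigma^m=1$. Then \eqref{ab}, \eqref{formula}, \eqref{data} define a feedback
\[
v\left(V,\ u_x(0),\ \int_0^1\big(uR(u)-\epsilon u_x^2\big)\,dx\right)
\]
that is continuous on $[0,\infty)\times\mathbb R^2$ and vanishes at $(0,0,0)$. Every regular closed-loop solution satisfies \eqref{goal} on its interval of existence.
\end{theorem}

In particular, $\alpha(V):=V$ gives exponential decay of every regular closed-loop solution, whatever its size, for as long as it exists.

\section{Construction of the Universal Controller}

We prove Theorem~\ref{main} in two steps. The first is the energy identity, as in \cite{cardano}. The second replaces all the case-by-case constructions of that paper.

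\subsection{Computing $\dot V$}

Let $k:=\frac{m}{m+1}\geq\frac12$. Multiplying \eqref{pde} by $u$ gives
\[
uu_t=uR(u)-\epsilon u_x^2+\big(\epsilon uu_x+k\sigma u^{m+1}\big)_x .
\]
Integrating over $(0,1)$ and using \eqref{bc}, we obtain
\begin{equation}\label{energy}
\dot V=\phi+\beta v-k\sigma v^{m+1}.
\end{equation}

\subsection{Flow, Counter-, and Buckmaster Convection}\label{domination}

By \eqref{formula}, we have $r\geq0$, $a\leq\frac14r^{m+1}$, and $b\leq\frac14r^m$. Since $v=\sigma r$ and $\sigma^{m+2}=1$, identity \eqref{energy} yields
\begin{equation}\label{line}
\dot V+\alpha(V)=a+br-kr^{m+1}\leq\Big(\frac14+\frac14-k\Big)r^{m+1}\leq0 .
\end{equation}
Finally, $r$ is the maximum of two continuous functions of $(V,u_x(0),\phi)$, both of which vanish at $(0,0,0)$. This proves Theorem~\ref{main}. \qed

\medskip
The remarks below are not needed for the proof.

\begin{remark}[Universality]
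Section~\ref{domination} applies to any system satisfying \eqref{structure}, with the equality in \eqref{line} replaced by $\leq$. It therefore also covers the abstract quadratic, depressed cubic, and depressed quartic structures of \cite{cardano}. The convections $-u_x$ and $-(u^3)_x$ with actuation at $x=1$, discussed in \cite[Remark~1]{cardano}, reduce to Theorem~\ref{main} by the reflection $x\mapsto1-x$.
\end{remark}

\begin{remark}[Control effort]
Suppose that $a>0$ and $b\geq0$, so that neither lower-order term in \eqref{line} helps. Then \eqref{formula} is at most twice as large as any input of the same sign that achieves \eqref{goal}. Indeed, let $\rho\geq0$ satisfy $a+b\rho\leq k\rho^{m+1}$, with $k=\frac m{m+1}$. Then $\rho>0$, $a\leq k\rho^{m+1}$, and $b\leq k\rho^m$. Since $4k\leq2^m$, it follows that $r\leq2\rho$. We make no such claim for $b<0$.
\end{remark}

\begin{remark}[Well-posedness]
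Like \cite[Theorem~1]{cardano}, Theorem~\ref{main} concerns the regular solutions that exist; see \cite[Remark~2]{cardano}. It does not say that every initial condition generates one, or that solutions are unique or global.
\end{remark}

\section{Analytical Example}

We exhibit global classical closed-loop solutions, with nonzero input, for a plant that is unstable in open loop. Take $\alpha(V):=V$ and
\begin{equation}\label{example}
u_t=\tfrac12u_{xx}+u_x+\lambda u,\qquad \lambda>\tfrac12(1+\pi^2).
\end{equation}
Here $m=\sigma=1$, and \eqref{formula} reads $v=\max\{2\sqrt{a_+},\,4b_+\}$. For any $A\neq0$ and $\omega>0$, the function
\[
u(x,t):=Ae^{-\mu t-x}\sin\big(\omega(1-x)\big),\qquad \mu:=\tfrac12(1+\omega^2)-\lambda,
\]
solves \eqref{example} and vanishes at $x=1$. For $\omega=\pi$, it is an exponentially growing solution with $v=0$.

Now choose $\omega\geq\sqrt{2\lambda}$ with $\sin\omega+2\omega\cos\omega=0$. There are infinitely many choices, because this expression changes sign on $[(n-\frac12)\pi,n\pi]$ for every integer $n\geq1$. Then $\mu\geq\frac12$ and $\sin\omega\neq0$. Taking $A$ with the sign of $\sin\omega$, we have
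\[
v:=u(0,t)=Ae^{-\mu t}\sin\omega>0,\qquad
4b=2Ae^{-\mu t}(\sin\omega+\omega\cos\omega)=v .
\]
Identity \eqref{energy} holds for any input, and $\dot V=-2\mu V$, so
\[
a-\tfrac14v^2=\dot V+V=(1-2\mu)V\leq0 .
\]
Thus $2\sqrt{a_+}\leq v=4b_+$, and $u$ satisfies the feedback law for all $t\geq0$.

\section{Conclusion}

We proved the theorem of \cite{cardano} from one energy identity and the inequality \eqref{line}. Using a root bound as the control removes the case distinctions, the auxiliary equations, the discriminants, Cardano's formula, and the biquadratic reduction. The same argument gives the decay of regular closed-loop solutions for every convection $\sigma(u^m)_x$ with $\sigma^m=1$. Well-posedness of the closed loop remains to be studied.

\end{document}
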